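# Optimal Generalization Error for Few-Shot Representation Learning under Arbitrary Task Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representation learning pools many small regression tasks in order to find a few features that serve all of them. Sharp error rates are known in several settings where the task vectors lie exactly in a low-dimensional subspace. We treat task vectors whose covariance has an arbitrary spectrum. For Gaussian regressors and many tasks, we show that a task with $m$ samples is worth one observation of its whole coefficient vector in isotropic noise. The variance of this noise is the effective regularization of ridge regression with $m$ samples. We give a polynomial-time estimator that attains the resulting rate, and a lower bound for every spectrum and noise level. For $T$ tasks in dimension $d$, the bounds agree up to constant factors and a shift of $m$ by $14+\tilde O(md/T)$. In particular, for noiseless tasks with eigenvalues $i^{-a}$, the optimal error is of order $(1+dm^{-a})/T$. Thus $d^{1/a}$ samples per task give the same rate as observing the task vectors themselves.

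## I. Introduction

When each of many related tasks has too few samples to be solved alone, a learner can use all of them to select a common representation [1]. The basic model consists of $T$ linear regression tasks in dimension $d$, each with $m$ samples, and the representation is an $r$-dimensional subspace [2], [3]. Its generalization error is the excess prediction error that it causes on a new task. Without label noise, the same problem is known as compressive subspace learning [4].

Most of the theory assumes that the task vectors lie exactly in an $r$-dimensional subspace. Guarantees are then available for moment estimators [2], alternating minimization [5], trace norm regularization [6] and first-order methods [7]. For constant noise and well-conditioned tasks, the optimal rate was found in [8], whose bounds differ by the square root of a condition number in general. The role of the task geometry inside an exactly shared subspace is studied in [9].

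Less is known when the task vectors have components in all directions. The fundamental limits of compressive subspace learning were posed as an open problem in [4]. The subsequent work [10] gives worst-case rates for covariance estimation over norm balls, and [11] analyzes moment estimators for a general task covariance. We are not aware of a result that identifies the optimal error for a given spectrum.

We determine this error in the regime of many tasks. Theorem 1 gives a polynomial-time upper bound, and Theorem 2 gives a lower bound that holds even if the spectrum is known. Both equal the error of principal component analysis on noisy copies of the task vectors. Moment estimators treat the entire task vector as a source of noise. Our results show that, roughly, only the part of the spectrum beyond index $m$ needs to act as noise. No assumption of low rank, conditioning or positive label noise is made.

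**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The pseudoinverse of $A$ is $A^+$. For $A\succeq0$, $\operatorname{tr}_{>k}A$ is the sum of all eigenvalues except the $k$ largest. For an orthogonal projector $\Pi$, we set $\Pi_\perp=I-\Pi$. The positive constants $c,C,C_0,C_1$ depend only on the constant $K$ in (2), and $\asymp$ denotes equality up to such constants.

## II. Problem Statement

We observe $T$ independent tasks $(X_t,y_t)$ with
$$y_t=X_t\theta_t+\sigma\xi_t. \tag{1}$$
Here $X_t\in\mathbb R^{m\times d}$ and $\xi_t\in\mathbb R^m$ have i.i.d. standard Gaussian entries, $\sigma\ge0$, and $X_t,\xi_t,\theta_t$ are independent. The unobserved vectors $\theta_t$ are i.i.d., with $\mathbb E[\theta\theta^{\mathrm T}]=\Sigma$ and
$$\|u^{\mathrm T}\theta\|_p\le K\sqrt{p\,u^{\mathrm T}\Sigma u}\qquad\text{for all }u\in\mathbb R^d,\ p\ge2. \tag{2}$$
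Centered Gaussian tasks satisfy (2) with $K=1$. Gaussian regressors with a known covariance reduce to (1) by whitening.

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, and fix $r$ with $\lambda_r>\lambda_{r+1}$. A representation is an orthogonal projector $\hat P$ of rank $r$. On a new task $\theta$, the best predictor that uses the features $\hat Px$ has mean squared error $\sigma^2+\|\hat P_\perp\theta\|^2$. The average of this error is minimized by the projector $P$ onto the top $r$ eigenvectors of $\Sigma$. The generalization error is the excess
$$\mathcal E(\hat P)=\operatorname{tr}\big(\Sigma(P-\hat P)\big). \tag{3}$$

For real $n>0$, define
$$N(\kappa)=\frac{\sigma^2}{\kappa}+\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\kappa},\qquad \kappa_n=\inf\{\kappa>0:N(\kappa)\le n\}. \tag{4}$$
The number $\kappa_n$ is nonincreasing in $n$. It is known as the effective regularization of ridge regression; see, e.g., [12]. Our bounds are expressed through
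$$V(\kappa)=\sum_{i\le r<j}\frac{(\lambda_i+\kappa)(\lambda_j+\kappa)}{\lambda_i-\lambda_j},\qquad \Gamma(\kappa)=\frac{\lambda_r+\kappa}{\lambda_r-\lambda_{r+1}}\ge1. \tag{5}$$
The ratio $V(\kappa)/T$ is the leading-order error of principal component analysis on $T$ samples from $\mathcal N(0,\Sigma+\kappa I)$ [13].

## III. Estimation Approach

We use a rough estimate of $\Sigma$ as a ridge prior in each task, and then remove the bias of this prior exactly.

Fix $S\succeq0$ and $\eta>0$. For one task $(X,y)$, let $R=(XSX^{\mathrm T}+\eta I)^{-1}$. For $u\in\mathbb R^d$, put $x=Xu$, $w=XSu$ and
$$a_k=x^{\mathrm T}R^ky,\qquad b_k=w^{\mathrm T}R^ky,\qquad f_k=y^{\mathrm T}R^ky,\qquad \beta_k=\operatorname{tr}R^k,$$
$$\psi=u^{\mathrm T}Su-w^{\mathrm T}Rw,\qquad z=a_1+\beta_1b_1+b_2.$$
We define the weight $\omega=\beta_1^2+\beta_2$, and the symmetric matrix $M$ by its quadratic form
$$\begin{aligned}u^{\mathrm T}Mu={}&z^2+2a_2b_1+2\beta_1b_1b_2+\beta_2b_1^2+8b_1b_3+3b_2^2-2\psi f_3\\&-f_2\big(\|u\|^2-2x^{\mathrm T}Rw+2\beta_1\psi-2w^{\mathrm T}R^2w\big).\end{aligned} \tag{6}$$
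For $S=0$, we have $M/\omega=(X^{\mathrm T}yy^{\mathrm T}X-\|y\|^2I)/(m^2+m)$, which is a moment estimator. Algorithm 1 starts from this case and improves $S$ in stages.

> **Algorithm 1.**
>
> **Input:** the tasks, the rank $r$, a bound $\bar\lambda\ge\lambda_1$, and a target level $\tau>0$.
>
> **Initialize:** $H_0=0$, $L=\lceil2\log_2(T(2+\bar\lambda/\tau))\rceil$ and $\tau_\ell=2^{L-\ell}\tau$. Form $L-1$ disjoint batches of $\lfloor T/(2L)\rfloor$ tasks. Batch $L$ consists of the remaining tasks.
>
> **For** $\ell=1,\dots,L$:
> 1. Let $\Pi$ project onto the eigenvectors of $H_{\ell-1}$ with eigenvalues at least $\tau_\ell$.
> 2. Set $S=\frac12H_{\ell-1}\Pi$ and $\eta=\tau_\ell\max\{1,\ m-\operatorname{tr}(S(S+\tau_\ell I)^{-1})\}$.
> 3. Set $H_\ell=\sum_tM_t/\sum_t\omega_t$, with both sums over batch $\ell$.
>
> **Output:** $H_L$ and the projector $\hat P$ onto its top $r$ eigenvectors.

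The algorithm uses $O(T(d+m)^3)$ arithmetic operations and $L+1$ eigendecompositions. We measure the accuracy of an estimate $H$ at level $\tau$ by
$$\operatorname{err}_\tau(H)=\big\|(\Sigma+\tau I)^{-1/2}(H-\Sigma)(\Sigma+\tau I)^{-1/2}\big\|.$$

## IV. The Task Spectrum and the Generalization Error

We begin with the identity behind the algorithm.

**Lemma 1.** *For every $S\succeq0$, $\eta>0$ and $\sigma\ge0$, we have $\mathbb E[M\mid\theta]=\mathbb E[\omega]\,\theta\theta^{\mathrm T}$.*

Proof: See Section VII-A. Thus the prior affects only the variance, and $\sigma$ is not needed to remove the bias.

For a sufficiently large constant $C_0$, define
$$\gamma=\frac{C_0\,dL^6}{T},\qquad m_-=\max\{(1-\gamma)m-4,\ 1/4\}. \tag{7}$$

**Theorem 1.** *Assume (1), (2), $\gamma\le1$ and $\tau\ge\kappa_{m_-}$. With probability at least $1-T^{-2}$, Algorithm 1 satisfies*
$$\operatorname{err}_\tau(H_L)\le C\Big(\sqrt{dL/T}+dL^5/T\Big)\le\sqrt\gamma/16. \tag{8}$$
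*If also $\gamma\,\Gamma(\tau)^2\le1$, then*
$$\mathbb E\,\mathcal E(\hat P)\le C\,V(\tau)/T. \tag{9}$$

Proof: See Section VII-B. Logarithmic factors enter the required number of tasks, but not the right side of (9).

For the converse, fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\sigma$. Let $\mathcal E_m^*$ be the infimum, over all estimators, of $\sup_O\mathbb E\,\mathcal E(\hat P)$. Here $O$ ranges over rotations and $\theta_t\sim\mathcal N(0,O\Lambda O^{\mathrm T})$. The estimator may know $\Lambda$ and $\sigma$.

**Theorem 2.** *For every $\Lambda$ with $\lambda_r>\lambda_{r+1}$, every $\sigma\ge0$, $m\ge1$ and $T\ge d\,\Gamma(\kappa_{m+10})^2$,*
$$\mathcal E_m^*\ge c\,V(\kappa_{m+10})/T. \tag{10}$$

Proof: See Section VII-C.

The two theorems evaluate the same function at slightly different sample sizes. To compare them, suppose that $\kappa_*=\kappa_{m+10}>0$ and put
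$$\Delta=\frac{\sigma^2}{\kappa_*}+\sum_{i=1}^d\frac{\lambda_i\kappa_*}{(\lambda_i+\kappa_*)^2}.$$

**Corollary 1.** *Let the tasks be Gaussian, let $\tau=2\kappa_*$, and assume $\gamma\,\Gamma(\tau)^2<1$.*

*(a) If $\Delta\ge2(\gamma m+14)$, then $\mathcal E^*_m\asymp V(\kappa_*)/T$, and Algorithm 1 attains this rate.*

*(b) For every spectrum, Algorithm 1 with $m'\ge(m+14)/(1-\gamma)$ samples per task has expected error at most $C\mathcal E_m^*$.*

Proof: See Section VII-D. The condition in (a) can fail only if the noise is small and few eigenvalues are comparable to $\kappa_*$. This occurs when $m$ is at a steep drop of the spectrum, where each task is near its interpolation threshold. Even there, part (b) shows that 15 additional samples per task suffice once $\gamma(m+15)\le1$.

For a known prior, the equivalence between random linear measurements and a Gaussian channel with noise level (4) is a classical large-system result [14]. Our theorems give a non-asymptotic counterpart for learning the prior. The statistic $z$ is a form of the degrees-of-freedom correction by Stein's formula in [15], and refining a covariance estimate over geometric scales appears in [16]. We pass from matrix error to generalization error through the excess risk identity of [13]. The lower bound uses the equivariant van Trees argument of [17]. The new ingredients are the unbiased matrix (6), its moment bounds, and bounds on $\operatorname{tr}R$ that hold uniformly over spectra (Lemma 2).

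## V. Examples

In these examples the tasks are Gaussian, and $T$ is large enough that $\gamma\le1/2$ and $\gamma\Gamma(\tau)^2\le1$. In particular, $m_-\asymp m$.

*Power-law spectrum without noise:* Let $\lambda_i=i^{-a}$ with $a>1$, let $\sigma=0$ and $m+10\le d/4$, and allow constants to depend on $a$ and $r$. We have
$$\tfrac12\min\{d,\lfloor\kappa^{-1/a}\rfloor\}\le N(\kappa)\le C\kappa^{-1/a}.$$
Hence $\kappa_{m_-}\asymp\kappa_{m+10}\asymp m^{-a}$, and
$$\mathcal E^*_m\asymp\frac{1+d\,m^{-a}}{T}\qquad\text{for }T\ge Cd\log^6T.$$
In comparison, moment estimators work with $X^{\mathrm T}y/m$, whose covariance is $(1+1/m)\Sigma+(\operatorname{tr}\Sigma/m)I$. Their noise level is of order $1/m$ rather than $m^{-a}$.

*Fewer samples than the rank:* Let $\lambda_1=\dots=\lambda_r=1/r$, $\lambda_{r+1}=0$ and $\sigma=0$. Then $\kappa_n=1/n-1/r$ for $n<r$. If $m\le r-20$ and $\gamma m\le r-m$, we obtain
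$$\mathcal E^*_m\asymp\frac{r(d-r)(r-m)}{m^2T}.$$
The error decreases linearly in $r-m$ as $m$ approaches $r$, although no task could be solved even with the correct representation.

*Ill-conditioned tasks with noise:* Let $\operatorname{tr}\Sigma\le\sigma^2=1$. Then $1/n\le\kappa_n\le2/n$, so $\mathcal E_m^*\asymp V(1/m)/T$ for every such spectrum. If $\Sigma$ has rank $r$, then on the event (8) we also have
$$\|\hat P-P\|\le2\operatorname{err}_\tau(H_L)\,\frac{\sqrt{\tau(\lambda_r+\tau)}}{\lambda_r}; \tag{11}$$
see Section VII-D. With $\tau\asymp1/m$, this is $\sqrt{d/(Tm\lambda_r)}+\sqrt{d/(Tm^2\lambda_r^2)}$ up to logarithms. The upper bound of [8], which allows more general regressors and task sizes, has an additional factor $\sqrt{\lambda_1/\lambda_r}$ in the first term.

## VI. Conclusions

The optimal generalization error of a learned linear representation depends on the task size and the label noise through one number, the effective regularization. We have shown this for arbitrary task covariance, up to constants and the stated shift in $m$.

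The results require Gaussian regressors and at least $d\,\Gamma^2$ tasks, up to logarithms. The algorithm takes the level $\tau$ as an input, and overestimating it by a constant factor costs a constant factor. We have not determined the rate at the same value of $m$ when $\kappa_n$ changes by more than a constant factor between $m_-$ and $m+10$. A data-driven choice of $\tau$ is also left open.

## VII. Appendix

### A. Proof of Lemma 1

Fix $u$ and condition on $\theta$. For $v\in\mathbb R^m$, let $\partial_v$ be the derivative along $X\mapsto X+hvu^{\mathrm T}$ with $y$ held fixed. Write $\partial_i$ when $v$ is the $i$th basis vector, and let $\delta_i=x_i-\partial_i$.

Let $F(X,y)$ be smooth, with $F$ and its derivatives of polynomial growth. Gaussian integration by parts and (1) give
$$\mathbb E[\delta_iF]=(u^{\mathrm T}\theta)\,\mathbb E[\partial F/\partial y_i].$$
The operators $\delta_i$ commute with derivatives in $y$. Applying the identity twice, with $\rho=Ry$, gives
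$$\mathbb E\sum_{i,l}\delta_l\delta_i(\rho_i\rho_l)=(u^{\mathrm T}\theta)^2\,\mathbb E\sum_{i,l}(R_{ii}R_{ll}+R_{il}^2)=(u^{\mathrm T}\theta)^2\,\mathbb E\omega. \tag{12}$$
It remains to show that the sum on the left equals (6).

For a vector field $v$, put $\delta(v)=\sum_i\delta_iv_i$ and $\partial_v=\sum_iv_i\partial_i$. Then $\delta(Fv)=F\delta(v)-\partial_vF$. We have
$$\partial_vx=\|u\|^2v,\qquad\partial_vw=(u^{\mathrm T}Su)v,\qquad\partial_vR=-R(vw^{\mathrm T}+wv^{\mathrm T})R.$$
These rules give $\delta(\rho)=z$ and $\partial_\rho\rho=-b_1R^2y-f_2Rw$. Therefore the sum in (12) is
$$\delta(z\rho+b_1R^2y+f_2Rw)=z^2-\partial_\rho z+b_1\delta(R^2y)-\partial_{R^2y}b_1+f_2\delta(Rw)-\partial_{Rw}f_2.$$
The same rules yield
$$\begin{aligned}
\partial_\rho z&=f_2(\|u\|^2-x^{\mathrm T}Rw+\beta_1\psi-w^{\mathrm T}R^2w)+\psi f_3-a_2b_1-\beta_1b_1b_2-3b_1b_3-b_2^2,\\
\delta(R^2y)&=a_2+\beta_1b_2+\beta_2b_1+2b_3,\\
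\partial_{R^2y}b_1&=\psi f_3-b_1b_3,\\
\delta(Rw)&=x^{\mathrm T}Rw-\beta_1\psi+w^{\mathrm T}R^2w,\\
\partial_{Rw}f_2&=-2b_1b_3-2b_2^2.
\end{aligned}$$
Substitution gives (6). ∎

### B. Proof of Theorem 1

We use three intermediate results. The first controls the trace of the resolvent.

**Lemma 2.** *Let $S\succeq0$ have eigenvalues $s_j$, and let $\eta>0$. Let $R_n=(XSX^{\mathrm T}+\eta I)^{-1}$ for a standard Gaussian $X\in\mathbb R^{n\times d}$. Let $\bar\kappa_n>0$ solve $\eta/\bar\kappa_n+\sum_js_j/(s_j+\bar\kappa_n)=n$. Then, for integers $p\ge1$,*

*(a) $\mathbb E\operatorname{tr}R_n\ge1/\bar\kappa_n-1/\eta$;*

*(b) $\|\operatorname{tr}R_n\|_p\le2/\bar\kappa_n+4p/\eta$;*

*(c) $\|\operatorname{tr}R_n\|_2\le C/\bar\kappa_{n+9}$.*

Proof: See Section VII-F.

The other two concern a single stage. Dividing $y$ by $\sqrt{\tau_\ell}$, and $H_{\ell-1},S,\eta$ by $\tau_\ell$, divides both $\Sigma$ and $H_\ell$ by $\tau_\ell$. We may therefore analyze each stage at level 1.

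**Lemma 3.** *Suppose that $\gamma\le1$, $N(1)\le m_-$ and $\operatorname{err}_1(H)\le\sqrt\gamma/8$. Let $\Pi,S,\eta$ be computed from $H$ at level 1. Then*
$$\tfrac12\Pi\preceq S\preceq\Sigma+I,\qquad\Pi\Sigma\Pi\preceq5S,\qquad\Pi_\perp\Sigma\Pi_\perp\preceq2I, \tag{13}$$
$$\eta=m-\operatorname{tr}(S(S+I)^{-1}),\qquad\sigma^2+\operatorname{tr}(\Pi_\perp\Sigma)\le75\eta. \tag{14}$$
*Moreover, either $\eta\ge4$, or $S=0$ and $\eta=m$.*

Proof: See Section VII-G.

**Lemma 4.** *In the setting of Lemma 3, $\mathbb E\omega\ge9/16$. For integers $p\ge2$ and vectors $u$ with $u^{\mathrm T}(\Sigma+I)u\le1$,*
$$\|\omega\|_p\le Cp^2,\qquad\|u^{\mathrm T}Mu\|_p\le Cp^4.$$

Proof: See Section VII-H.

*One stage.* Condition on the earlier batches, and suppose that Lemma 3 applies. Put
$$Y=(\Sigma+I)^{-1/2}M(\Sigma+I)^{-1/2}/\mathbb E\omega.$$
By Lemma 4 and polarization, $\|u^{\mathrm T}Yv\|_p\le Cp^4$ for all unit vectors $u,v$. Summing over a basis gives $\|\mathbb EY^2\|\le Cd$ and $\big\|\|Y\|_F\big\|_p\le Cp^4d$.

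We use the matrix moment inequality [18, Thm. A.1], combined with symmetrization. It states that, for i.i.d. symmetric $d\times d$ matrices and $p\ge2\log(2d)$,
$$\Big\|\,\big\|\textstyle\sum_{t\le n}(Y_t-\mathbb EY)\big\|\,\Big\|_p\le C\sqrt{pn\|\mathbb EY^2\|}+Cp\,n^{1/p}\big\|\|Y\|\big\|_p.$$
Let $n$ be the batch size and take $p=L$. This choice is admissible since $T\ge d$, and it gives $n^{1/p}\le2$. Define
$$\bar M=\frac{\sum_tM_t}{n\,\mathbb E\omega},\qquad\bar\omega=\frac{\sum_t\omega_t}{n\,\mathbb E\omega},\qquad\varepsilon_n=\sqrt{\frac{dL}n}+\frac{dL^5}n.$$
Apply the inequality to $Y$ and to $(\omega/\mathbb E\omega)I$. By Lemma 1 and Markov's inequality, with probability at least $1-2e^{-L}$,
$$\operatorname{err}_1(\bar M)\le C\varepsilon_n,\qquad|\bar\omega-1|\le C\varepsilon_n.$$
Every batch has $n\ge T/(4L)$, so $\varepsilon_n\le6\sqrt{\gamma/C_0}$. The new estimate is $\bar M/\bar\omega$. For large $C_0$, both $\bar M$ and $\bar M/\bar\omega$ therefore have error at most $C\varepsilon_n\le\sqrt\gamma/16$.

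*All stages.* Initially, $\operatorname{err}_{\tau_0}(0)\le\bar\lambda/\tau_0\le T^{-2}\le\sqrt\gamma/16$. Halving the level at most doubles the error, and $N(\tau_\ell)\le N(\tau)\le m_-$. Hence Lemma 3 applies at a stage whenever the preceding stages succeeded. The total failure probability is at most
$$2Le^{-L}\le3\cdot2^{-L}\le T^{-2}\min\{1,\tau/\bar\lambda\}. \tag{15}$$
The last batch has at least $T/2$ tasks, which proves (8).

*Generalization error.* We return to the original scale and work in an eigenbasis of $\Sigma$. Let $\mu=(\lambda_r+\lambda_{r+1})/2$, $D_i=|\lambda_i-\mu|$ and $A=\hat P-P$. Since $\operatorname{tr}A=0$ and $(A^2)_{ii}=|A_{ii}|$,
$$\mathcal E(\hat P)=\sum_iD_i|A_{ii}|=\sum_{i,j}D_iA_{ij}^2. \tag{16}$$
For every $\kappa\ge0$, we also have
$$\lambda_i+\kappa\le2\Gamma(\kappa)D_i\ \text{ for all }i,\qquad D_i+D_j=\lambda_i-\lambda_j\ \text{ for }i\le r<j. \tag{17}$$

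Let $E=\bar M-\Sigma$ at the last stage. If all stages succeed, then (17) and $\gamma\Gamma(\tau)^2\le1$ give $-D/2\preceq E\preceq D/2$, where $D=\operatorname{diag}(D_i)$. The matrix $H_L$ is a positive multiple of $\bar M$. Hence $\operatorname{tr}(\bar MA)\ge0$, that is, $\mathcal E\le\operatorname{tr}(EA)$.

The upper diagonal block of $A$ is negative semidefinite and the lower one is positive semidefinite. By (16), these blocks contribute at most $\mathcal E/2$ to $\operatorname{tr}(EA)$. By Cauchy–Schwarz, (16) and (17), the off-diagonal blocks contribute at most $2\sqrt{W\mathcal E}$, where
$$W=\sum_{i\le r<j}\frac{E_{ij}^2}{\lambda_i-\lambda_j}.$$
Thus $\mathcal E\le16W$.

Conditionally on any successful outcome of the first $L-1$ stages, Lemmas 1 and 4 give $\mathbb E[E_{ij}^2]\le C(\lambda_i+\tau)(\lambda_j+\tau)/T$. The event of success therefore contributes at most $CV(\tau)/T$ to $\mathbb E\,\mathcal E$. Finally, $\mathcal E\le r\bar\lambda$ always, and $V(\tau)\ge r\tau$. By (15), the event of failure contributes at most $V(\tau)/T^2$. This proves (9). ∎

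### C. Proof of Theorem 2

First let $\sigma>0$, and fix any $\kappa\in[0,\kappa_{m+10}]$ with $T\ge d\,\Gamma(\kappa)^2$. Draw $O$ from the Haar measure on $SO(d)$, with columns $o_i$, and put $A=O^{\mathrm T}(\hat P-P)O$. We bound $\mathbb E\sum_{i,j}D_iA_{ij}^2$ from below for every bounded, symmetric matrix-valued estimator $\hat P$. By (16), this suffices.

*Fisher information.* Fix $i\le r<j$ and consider the rotation
$$o_i\mapsto o_i\cos h+o_j\sin h,\qquad o_j\mapsto o_j\cos h-o_i\sin h.$$
At $h=0$, the covariance has derivative $(\lambda_i-\lambda_j)(o_io_j^{\mathrm T}+o_jo_i^{\mathrm T})$. Given $X$, the vector $y$ is centered Gaussian with covariance $X\Sigma X^{\mathrm T}+\sigma^2I$. Put
$$J=O^{\mathrm T}X^{\mathrm T}(X\Sigma X^{\mathrm T}+\sigma^2I)^{-1}XO\succeq0.$$
The Fisher information of the $T$ tasks about $h$ does not depend on $O$, and equals
$$\mathcal I_{ij}=T(\lambda_i-\lambda_j)^2\,\mathbb E[J_{ii}J_{jj}+J_{ij}^2]\le2T(\lambda_i-\lambda_j)^2\|J_{ii}\|_2\|J_{jj}\|_2.$$

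Let $R^{(i)}$ be $(X\Sigma X^{\mathrm T}+\sigma^2I)^{-1}$ with $\lambda_i$ replaced by zero. It is independent of $Xo_i$. With $q_i=(Xo_i)^{\mathrm T}R^{(i)}Xo_i$, the Sherman–Morrison formula gives $J_{ii}=q_i/(1+\lambda_iq_i)$.

Removing $\lambda_i$ decreases $N$ by at most one. For the reduced spectrum and $\eta=\sigma^2$, we thus have $\bar\kappa_{m+9}\ge\kappa_{m+10}$. Lemma 2(c) yields
$$\|q_i\|_2\le\sqrt3\,\|\operatorname{tr}R^{(i)}\|_2\le C/\kappa_{m+10}.$$
Since $\lambda_iJ_{ii}\le1$ and $J_{ii}\le q_i$, it follows that $(\lambda_i+\kappa)\|J_{ii}\|_2\le C$. The same holds for $j$. Hence, for a constant $C_1\ge4$, the numbers
$$v_{ij}=\frac{(\lambda_i+\kappa)(\lambda_j+\kappa)}{C_1T(\lambda_i-\lambda_j)}$$
satisfy
$$v_{ij}\mathcal I_{ij}\le D_i+D_j,\qquad v_{ij}\le\min\{D_i,D_j\}/d. \tag{18}$$
The second inequality uses (17) and $T\ge d\,\Gamma(\kappa)^2$.

*Integration by parts.* With the data fixed, $A_{ij}=o_i^{\mathrm T}\hat Po_j$ has derivative $A_{jj}-A_{ii}-1$ under the rotation. By Haar invariance, the joint expectation of $A_{ij}$ is unchanged when $O$ is rotated both in $A_{ij}$ and in the law of the data. The likelihood is smooth with bounded Fisher information, so differentiation gives
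$$\mathbb E[A_{jj}-A_{ii}-1]+\mathbb E[A_{ij}\,\dot\ell_{ij}]=0,$$
where $\dot\ell_{ij}$ is the score. By Cauchy–Schwarz,
$$\tfrac13\le\mathbb EA_{ii}^2+\mathbb EA_{jj}^2+\mathcal I_{ij}\,\mathbb EA_{ij}^2.$$
Multiply by $v_{ij}$, sum over $i\le r<j$, and use (18). This gives
$$\frac{V(\kappa)}{3C_1T}\le\sum_iD_i\,\mathbb EA_{ii}^2+\sum_{i\le r<j}(D_i+D_j)\,\mathbb EA_{ij}^2\le\mathbb E\sum_{i,j}D_iA_{ij}^2. \tag{19}$$
Taking $\kappa=\kappa_{m+10}$ proves the theorem for $\sigma>0$.

*Zero noise.* Let $\kappa$ be the value of $\kappa_{m+10}$ at $\sigma=0$. Since $\kappa_{m+10}$ is nondecreasing in $\sigma$, (19) holds with this $\kappa$ for all $\sigma>0$. For a bounded continuous estimator, dominated convergence extends (19) to $\sigma=0$. Bounded continuous functions are dense in $L^2$ of the law of the noiseless data. Hence (19) holds for all bounded estimators. ∎

### D. Proofs of Corollary 1 and (11)

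A termwise comparison gives $N(\kappa_*)-N(2\kappa_*)\ge\Delta/2$. Since $N(\kappa_*)=m+10$, the hypothesis of (a) implies $N(\tau)\le m_-$. In (b), we have $N(\tau)\le m+10\le(1-\gamma)m'-4$. Theorem 1 therefore applies in both cases, and $V(\tau)\le4V(\kappa_*)$. The assumption $\gamma\Gamma(\tau)^2<1$ also implies the hypothesis of Theorem 2. This proves the corollary.

For (11), write $H=H_L$, $\varepsilon=\operatorname{err}_\tau(H)\le1/(16\Gamma(\tau))$ and $B=\Sigma+\tau I$. Then
$$(1-\varepsilon)B\preceq H+\tau I\preceq(1+\varepsilon)B.$$
Since $\Sigma$ has rank $r$, it follows that $\|H\hat P_\perp\|\le\varepsilon\tau\le\lambda_r/16$ and $\|\hat P_\perp B^{1/2}\|^2\le2\tau$. The identity
$$\hat P_\perp P=H\hat P_\perp P\Sigma^+-\hat P_\perp(H-\Sigma)\Sigma^+$$
now gives $\|\hat P_\perp P\|\le\|\hat P_\perp P\|/16+\varepsilon\sqrt{2\tau(\lambda_r+\tau)}/\lambda_r$. For projectors of equal rank, $\|\hat P-P\|=\|\hat P_\perp P\|$, and (11) follows. ∎

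### E. An Illustrative Example

Some shift in $m$ is necessary in the Fisher information bound. Take $\Sigma=\operatorname{diag}(1,1,0)$, $m=1$ and $\sigma=0$, and write $X=(x_1,x_2,x_3)$. Then $\kappa_1=1$ and $J_{ii}=x_i^2/(x_1^2+x_2^2)$. In polar coordinates,
$$\mathbb E[J_{11}J_{33}]=\tfrac12\,\mathbb E[1/\chi_2^2]=\infty.$$
Thus the information is infinite although $\kappa_m>0$. It comes from rare tasks whose regressor is almost orthogonal to the shared subspace.

### F. Proof of Lemma 2

By rotation invariance, take $S$ diagonal. Write $R=R_n$ and $\kappa=\bar\kappa_n$. Let $x_j$ be the $j$th column of $X$, let $R^{(j)}$ be the resolvent with $s_j$ replaced by zero, and put $q_j=x_j^{\mathrm T}R^{(j)}x_j$. Also put
$$q_0=\operatorname{tr}R,\qquad\phi_0(q)=\eta q,\qquad\phi_j(q)=\frac{s_jq}{1+s_jq}\quad(j\ge1).$$
Taking the trace of $R(XSX^{\mathrm T}+\eta I)=I$ and using Sherman–Morrison gives
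$$\sum_{j\ge0}\phi_j(q_j)=n=\sum_{j\ge0}\phi_j(1/\kappa).$$
Each $\phi_j$ is concave in $q$ and convex as a function of $1/q$. Let $\pi_j$ be deterministic weights that are proportional to $\phi_j'(1/\kappa)$ and sum to one. The two tangent inequalities at $q=1/\kappa$ give, almost surely,
$$\sum_{j\ge0}\pi_jq_j\ge\frac1\kappa,\qquad\sum_{j\ge0}\frac{\pi_j}{q_j}\ge\kappa. \tag{20}$$

*Part (a).* The matrix $R^{(j)}-R$ has rank at most one and lies between $0$ and $I/\eta$. Hence $\mathbb Eq_j=\mathbb E\operatorname{tr}R^{(j)}\le\mathbb E\operatorname{tr}R+1/\eta$ for $j\ge1$. Take expectations in the first inequality of (20).

*Part (b).* We first show that, for integers $k>2p$,
$$\|\operatorname{tr}_{>k}R\|_p\le\frac{k}{(k-2p)\kappa}. \tag{21}$$
We may assume $n>k$. Since $R\preceq R^{(j)}$, the second inequality of (20) gives
$$\kappa\operatorname{tr}_{>k}R\le\pi_0+\sum_{j\ge1}\pi_j\frac{\operatorname{tr}_{>k}R^{(j)}}{q_j}. \tag{22}$$
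Condition on $R^{(j)}$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. Then $q_j=\sum_i\mu_ig_i^2$ for independent standard Gaussians $g_i$. Let $\alpha_i$ be proportional to $\min\{\mu_i,\mu_k\}$ and sum to one. The ratio in (22) is at most $(\sum_i\alpha_ig_i^2)^{-1}$.

All $\alpha_i$ are at most $1/k$, so $\alpha$ is a convex combination of uniform distributions on $k$-element sets. By convexity, the $L^p$ norm of the ratio is at most $\|k/\chi_k^2\|_p\le k/(k-2p)$. Minkowski's inequality in (22) proves (21). Part (b) follows with $k=4p$, since $\|R\|\le1/\eta$.

*Part (c).* Let $F=R_{n+9}^{1/2}$. By block inversion, $\operatorname{tr}R_n$ has the law of $\|Q_\perp F\|_F^2$, where $Q$ projects onto the span of the last nine columns of $F$. The law of $F$ is invariant under orthogonal conjugation. We may therefore let $Q$ project onto the range of $F\Omega$, for an independent standard Gaussian $\Omega\in\mathbb R^{(n+9)\times9}$.

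In an eigenbasis of $F$ with decreasing eigenvalues, let $\Omega_1$ be the first five rows of $\Omega$ and let $\Omega_2$ be the remaining rows. Let $F_2$ be the diagonal matrix of the remaining eigenvalues. The deterministic bound [19, Thm. 9.1] states that, when $\Omega_1$ has full row rank,
$$\|Q_\perp F\|_F^2\le\|F_2\|_F^2+\|F_2\Omega_2\Omega_1^+\|_F^2.$$
Given $F$ and $\Omega_1$, the last term has $L^2$ norm at most $\sqrt3\,\|F_2\|_F^2\operatorname{tr}(\Omega_1\Omega_1^{\mathrm T})^{-1}$. Each diagonal entry of this inverse has the law of $1/\chi_5^2$, which is square integrable. Hence $\|\operatorname{tr}R_n\|_2\le C\|\operatorname{tr}_{>5}R_{n+9}\|_2$. Now apply (21) to $R_{n+9}$ with $k=5$ and $p=2$. ∎

### G. Proof of Lemma 3

Let $B=\Sigma+I$ and $\varepsilon=\sqrt\gamma/8$. The hypothesis gives
$$\tfrac78B\preceq H+I\preceq\tfrac98B. \tag{23}$$
By construction, $\frac12\Pi\preceq S\preceq\frac12(H+I)\preceq B$. Moreover,
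$$\Pi B\Pi\preceq\tfrac87(H+I)\Pi\preceq\tfrac{32}7S,\qquad\Pi_\perp B\Pi_\perp\preceq\tfrac{16}7\Pi_\perp.$$
This proves (13).

Let $h_i$ and $s_i$ be the eigenvalues of $H$ and $S$ in decreasing order. If $h_i\ge1$, then (23) gives $\lambda_i\ge\frac79h_i$. Hence $s_i\le\frac23\lambda_i$ for all $i$, and
$$\begin{aligned}m-\sum_i\frac{s_i}{1+s_i}&=m-N(1)+\sigma^2+\sum_i\frac{\lambda_i-s_i}{(1+\lambda_i)(1+s_i)}\\&\ge m-m_-+\sigma^2+\frac1{75}\sum_{\lambda_i\le4}\lambda_i.\end{aligned} \tag{24}$$

If $m_-=1/4$, then $N(1)\le1/4$ forces $\lambda_1\le1/3$. In this case $S=0$ and $\eta=m$, and (24) proves (14).

Otherwise, $m-m_-=\gamma m+4$. Then $\eta$ equals the left side of (24), and $\eta\ge4$. Let $Q$ project onto the eigenvectors of $\Sigma$ with eigenvalues above 4. It remains to show that $\operatorname{tr}(\Pi_\perp\Sigma Q)\le\gamma m$.

Put $F=\Pi_\perp B^{1/2}Q$. Since $B=(H+I)-(H-\Sigma)$,
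$$F=(H+I)\Pi_\perp\,F\,B^{-1}Q-\Pi_\perp B^{1/2}\big[B^{-1/2}(H-\Sigma)B^{-1/2}\big]Q.$$
Thus $\|F\|\le\frac25\|F\|+\sqrt3\,\varepsilon$, which gives $\|F\|\le3\varepsilon$. From $N(1)\le m$, we have $\operatorname{rank}Q\le5m/4$. Therefore
$$\operatorname{tr}(\Pi_\perp\Sigma Q)\le\|F\|_F^2\le\tfrac{45}4m\varepsilon^2\le\gamma m.\qquad∎$$

### H. Proof of Lemma 4

If $S=0$ and $\eta=m$, then $\beta_1=1$. Otherwise $\eta\ge4$, and (14) shows that Lemma 2 applies with $\bar\kappa_m=1$. In both cases,
$$\mathbb E\beta_1\ge\tfrac34,\qquad\|\beta_1\|_p\le2p,\qquad R\preceq I/\eta\preceq I,\qquad\beta_2\le\beta_1/\eta. \tag{25}$$
The claims about $\omega$ follow.

Put $Z=X\Pi$ and $G=X\Pi_\perp$. These matrices are independent, and $R$ and $w$ depend only on $Z$. Write
$$x=Zu+g,\qquad y=Z\theta+\zeta,\qquad g=Gu,\qquad\zeta=G\theta+\sigma\xi.$$
Given $(Z,\theta)$, we have $\zeta\sim\mathcal N(0,\nu^2I)$ with $\nu^2=\sigma^2+\|\Pi_\perp\theta\|^2$.

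For every fixed matrix $F$, (2) and Minkowski's inequality give $\big\|\|F\theta\|^2\big\|_p\le Cp\operatorname{tr}(F\Sigma F^{\mathrm T})$. The analogous bound holds for Gaussian vectors. By (14), $\|\nu^2/\eta\|_p\le Cp$. From (13) and $S^{1/2}X^{\mathrm T}RXS^{1/2}\preceq I$, we also obtain
$$Z\Sigma Z^{\mathrm T}\preceq5R^{-1},\qquad w^{\mathrm T}Rw\le u^{\mathrm T}Su\le1,\qquad(Zu)^{\mathrm T}RZu\le u^{\mathrm T}S^+u\le2. \tag{26}$$
We now bound the factors in (6), for $k\ge1$.

*The terms $b_k$.* Let $h$ be $w$ or $Zu$. By (25) and (26),
$$h^{\mathrm T}R^kZ\Sigma Z^{\mathrm T}R^kh\le10,\qquad\|R^kh\|^2\le2/\eta.$$
Conditioning on $Z$ gives $\|h^{\mathrm T}R^kZ\theta\|_p\le C\sqrt p$. Conditioning on $(Z,\theta)$ gives $\|h^{\mathrm T}R^k\zeta\|_p\le Cp$. Hence
$$\|b_k\|_p\le Cp,\qquad\|(Zu)^{\mathrm T}R^ky\|_p\le Cp. \tag{27}$$

*The terms $f_2,f_3$.* Given $Z$, the $L^p$ norm of $\|RZ\theta\|^2$ is at most $Cp\beta_1$. Given $(Z,\theta)$, that of $\|R\zeta\|^2$ is at most $Cp\beta_1\nu^2/\eta$. Since $0\le f_3\le f_2=\|Ry\|^2$,
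$$\big\|\|RZ\theta\|^2\big\|_p\le Cp^2,\qquad\|f_3\|_p\le\|f_2\|_p\le Cp^3.$$

*The terms $a_k$.* Condition on $(Z,\theta)$. The variable $g^{\mathrm T}R^kZ\theta$ is centered Gaussian with variance at most $\|RZ\theta\|^2$. Its unconditional $L^p$ norm is therefore at most $Cp^{3/2}$.

The variable $g^{\mathrm T}R^k\zeta$ is a Gaussian polynomial of degree two. Its conditional mean is $\beta_k\,u^{\mathrm T}\Pi_\perp\theta$, which has $L^p$ norm at most $Cp^{3/2}$ by (2), (13) and (25). Its conditional variance is at most $2\nu^2\beta_2\le2\beta_1\nu^2/\eta$. For Gaussian polynomials of degree two, hypercontractivity bounds the $L^p$ norm by $p$ times the $L^2$ norm. The centered part thus has unconditional $L^p$ norm at most $Cp^2$. Together with (27), this gives $\|a_k\|_p\le Cp^2$.

*The remaining terms.* By (26), $0\le\psi\le1$ and $w^{\mathrm T}R^2w\le1$. Also, $|x^{\mathrm T}Rw|\le\sqrt2+|g^{\mathrm T}Rw|$, which has $L^p$ norm at most $C\sqrt p$.

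Hölder's inequality now gives $\|z\|_p\le Cp^2$, and bounds the $L^p$ norm of every term of (6) by $Cp^4$. ∎

## References

[1] J. Baxter, "A model of inductive bias learning," *J. Artificial Intelligence Research*, vol. 12, 2000.

[2] N. Tripuraneni, C. Jin, and M. I. Jordan, "Provable meta-learning of linear representations," *ICML*, 2021.

[3] S. S. Du, W. Hu, S. M. Kakade, J. D. Lee, and Q. Lei, "Few-shot learning via learning the representation, provably," *ICLR*, 2021.

[4] A. Krishnamurthy, M. Azizyan, and A. Singh, "Subspace learning from extremely compressed measurements," arXiv:1404.0751, 2014.

[5] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, "Sample efficient linear meta-learning by alternating minimization," arXiv:2105.08306, 2021.

[6] E. Boursier, M. Konobeev, and N. Flammarion, "Trace norm regularization for multi-task learning with scarce data," *COLT*, 2022.

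[7] S. Ding, F. Du, and C. Fang, "Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation," arXiv:2605.00473, 2026.

[8] X. Niu, L. Su, J. Xu, and P. Yang, "Learning with shared representations: Statistical rates and efficient algorithms," arXiv:2409.04919, 2024.

[9] T. Cai, A. Chakraborty, and S. Kpotufe, "The geometry of multitask learning: Sharp rates for shared subspace estimation," arXiv:2610.40713, 2026.

[10] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," *IEEE Trans. Information Theory*, vol. 64, 2018.

[11] Y. Sun, A. Narang, H. I. Gulluk, S. Oymak, and M. Fazel, "Towards sample-efficient overparameterized meta-learning," *NeurIPS*, 2021.

[12] C. Cheng and A. Montanari, "Dimension free ridge regression," *Annals of Statistics*, vol. 52, 2024.

[13] M. Reiß and M. Wahl, "Nonasymptotic upper bounds for the reconstruction error of PCA," *Annals of Statistics*, vol. 48, 2020.

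[14] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Information Theory*, vol. 45, 1999.

[15] P. C. Bellec and C.-H. Zhang, "Debiasing convex regularized estimators and interval estimation in linear models," *Annals of Statistics*, vol. 51, 2023.

[16] G. Kamath, J. Li, V. Singhal, and J. Ullman, "Privately learning high-dimensional distributions," *COLT*, 2019.

[17] M. Wahl, "Van Trees inequality, group equivariance, and estimation of principal subspaces," arXiv:2107.08723, 2021.

[18] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Information and Inference*, vol. 1, 2012.

[19] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.
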